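# From unsigned to signed functional principal components: optimal sign conventions for a growing number of components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many functional principal components can be estimated together with their signs. The signs are fixed by a convention, which may use a public random seed. Consider $n$ Gaussian curves observed with noise of variance $\sigma^2$ on a common grid of $p$ points, with a $\gamma$-Hölder covariance kernel and eigenvalues of order $k^{-\alpha}$. Under the best convention, the minimax probability of missing one of the first $K$ signed components is of order
$$\min\Big\{1,\ \frac{K^{3/2}}{\sqrt n}\Big(1+\frac{\sigma^2K^\alpha}{p}\Big)+\frac{K^{\alpha+1}}{p^{\gamma}}\Big\}.$$
The upper bound needs a condition which holds, for example, for all $n,p,K$ if $\alpha\le 2\gamma-1$. On fine grids the signed components can thus be recovered if and only if $K=o(n^{1/3})$, although almost $n^{1/2}$ components can be estimated up to sign. Conventions which orient the components one after the other reach only $K=o(n^{1/4})$. Once the discretization term is below a small constant, it can be removed altogether by tailoring the convention to the grid.

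## 1 Introduction

Functional principal components (FPCs), the eigenfunctions of the covariance operator, are determined only up to sign. A sign has to be chosen whenever a component is plotted, or scores are compared between studies (Bro, Acar and Kolda, 2008). Usually one requires that the integral, the value at a given point, or the value of largest modulus be positive.

Rates for FPCs under synchronous design are obtained in $L_2$ by Belhakem et al. (2025) and Bourarach et al. (2026), and in the supremum norm by Holzmann and Wilk (2026). For fully observed curves and polynomially decaying eigenvalues, the $k$-th FPC has $L_2$-rate $k/\sqrt n$ (Hall and Horowitz, 2007; Wahl, 2022; Jirak and Wahl, 2023). Zhou, Wei and Yao (2025) and Yan and Yao (2026) treat growing $k$ under random design.

All of these results concern the FPCs up to sign. Holzmann and Wilk make this explicit by using the semimetric
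$$\mathrm d(\phi,\psi)_{\infty,s}=\min(\|\phi-\psi\|_\infty,\|\phi+\psi\|_\infty),$$
and they point out that uniform consistency is lost unless the sign is adapted to the unknown function. The obstruction is classical: an eigenvector can return with the opposite sign after a loop of operators (Herzberg and Longuet-Higgins, 1963; see also Dym, Lawrence and Siegel, 2024). Every convention is therefore discontinuous somewhere. In their Ornstein–Uhlenbeck example the second FPC is antisymmetric, so that two of the three conventions above are discontinuous at the true kernel.

In this paper we ask how small the probability of a wrong sign can be made, and by which convention. We place the discontinuities at random, or equivalently judge a fixed convention on average over the kernel. For $K$ components we find the minimax order of this probability in the model of Holzmann and Wilk. It gives a limit on the number of signed FPCs that is polynomially smaller than the limit for unsigned ones. Every convention which orients the $k$-th FPC without looking at later ones loses a further factor $\sqrt K$ in the sampling error.

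The gain from orienting the components jointly comes from an idea of Raz (2011), developed by Kindler et al. (2008) and Barak et al. (2008) for parallel repetition of games. It was brought to replicable learning by Impagliazzo et al. (2022); see also Hopkins et al. (2024). Proposition 1 and Lemma 9 below are versions of tools from that literature. Our contribution is the statistical problem and its solution in Theorems 3–5.

Section 2 introduces sign conventions and shows how bounds for unsigned FPCs carry over to signed ones. Section 3 contains the lower and upper bounds, and Section 4 the proofs. Two perturbation lemmas are proved in an appendix.

## 2 From unsigned to signed functional principal components

### 2.1 Covariance kernels and sign conventions

We write $\|\cdot\|$ for the $L_2$-norm on $[0,1]$ or $[0,1]^2$, and identify a kernel with its integral operator. Let $\mathcal C_K$ be the set of symmetric square-integrable kernels $G$ whose $K$ largest eigenvalues $\lambda_1(G)>\dots>\lambda_K(G)$ are positive and simple.

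A *sign convention* $\mathcal S$ consists of a probability space $(\Omega,Q)$ and a measurable map
$$(\omega,G)\mapsto\big(\phi_1^\omega(G),\dots,\phi_K^\omega(G)\big),\qquad \omega\in\Omega,\ G\in\mathcal C_K,$$
where $\phi_k^\omega(G)$ is a normalized eigenfunction for $\lambda_k(G)$. The seed $\omega$ is drawn once, independently of all data, and is known to the statistician.

We call $\mathcal S$ *nested* if $\phi_k^\omega(G)$ depends on $G$ only through its first $k$ eigenvalues and eigenspaces. The conventions in the introduction are nested, as is alignment with fixed or random templates.

### 2.2 A joint convention and its stability

Let $T_1<T_2<\dots$ be the points of a unit-rate Poisson process. Independently, let $W_{i,k}$, $i\ge1$, $k\le K$, be independent Gaussian white noises on $L_2[0,1]$, realized as series in a fixed orthonormal basis. For a tuple $f=(f_1,\dots,f_K)$ of non-zero functions set
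$$I(f)=\operatorname*{argmin}_{i\ge1}\frac{T_i}{\prod_{k\le K}W_{i,k}(f_k)^2},\qquad S_k(f)=\operatorname{sign}W_{I(f),k}(f_k).\tag{1}$$
The ratios form a homogeneous Poisson process, so (1) is almost surely well defined. Where it is not, take the sign of the first non-zero basis coefficient of $f_k$.

The vector $S=(S_1,\dots,S_K)$ is unchanged if an $f_k$ is multiplied by a positive number. Replacing $f_k$ by $-f_k$ changes exactly its $k$-th entry.

**Proposition 1.** *If $\theta_k\in[0,\pi]$ is the angle between $f_k$ and $f_k'$, then*
$$Q\big(S(f)\ne S(f')\big)\le\frac2{\sqrt\pi}\Big(\sum_{k\le K}\theta_k^2\Big)^{1/2}\le4\Big(\sum_{k\le K}\frac{\|f_k-f_k'\|^2}{\|f_k\|^2}\Big)^{1/2}.\tag{2}$$

Given an orthogonal projection $\Pi$ and any normalized eigenfunctions $\phi_k$ of $G$, define the *joint convention* by
$$\phi_k^\omega(G)=S_k(\Pi\phi_1,\dots,\Pi\phi_K)\,\phi_k,\tag{3}$$
with $\Pi\phi_j$ replaced by $\phi_j$ if it vanishes. This does not depend on the signs of the $\phi_j$.

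Using $S_k(f)=\operatorname{sign}W_{1,k}(f_k)$ in place of (1) gives the *hyperplane convention*, which is nested. For this rule the $k$-th signs differ with probability $\theta_k/\pi$ (Goemans and Williamson, 1995). Hence (2) holds for it with an additional factor $\sqrt K$.

To pass from kernels to eigenfunctions we use a standard bound of Davis–Kahan type.

**Lemma 2.** *Let $G$ be positive semidefinite with $\lambda_k(G)-\lambda_{k+1}(G)\ge\delta>0$ for $k\le K$, and let $G'$ be symmetric with $\|G'-G\|\le\delta/4$. Then $G'\in\mathcal C_K$, and normalized eigenfunctions with $\langle\phi_k,\phi_k'\rangle\ge0$ satisfy*
$$\Big(\sum_{k\le K}\|\phi_k-\phi_k'\|^2\Big)^{1/2}\le\frac{2\|G'-G\|}{\delta}.$$

Under these assumptions the joint convention with $\Pi=\mathrm{id}$ orients all $K$ eigenfunctions of $G$ and $G'$ alike, except with probability at most $4\|G'-G\|/\delta$. This bound has no further dependence on $K$.

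### 2.3 Transferring supremum-norm bounds

A rough signed estimate suffices to orient any accurate unsigned one. Suppose that $\|\hat\phi_k-\phi_k^\omega\|\le1/2$ and $\mathrm d(\tilde\phi_k,\phi_k)_{\infty,s}\le\epsilon\le1/2$. Two functions within $L_2$-distance $1/2$ of the same unit vector form an angle of at most $\pi/3$. Therefore
$$\big\|\operatorname{sign}(\langle\tilde\phi_k,\hat\phi_k\rangle)\,\tilde\phi_k-\phi_k^\omega\big\|_\infty\le\epsilon.\tag{4}$$
It remains to find out how reliably such $\hat\phi_k$ can be obtained.

## 3 Optimal rates for recovering the signs

### 3.1 The model

For $n\ge2$ we observe
$$Y_{i,j}=\mu(x_j)+Z_i(x_j)+\varepsilon_{i,j},\qquad x_j=\frac{j-\beta}{p},\qquad i\le n,\ j\le p.\tag{5}$$
The $Z_i$ are independent centered Gaussian processes with covariance kernel $\Gamma$. The errors are independent $\mathcal N(0,\sigma^2)$ variables, independent of the $Z_i$. The mean $\mu$ is unknown, while $\sigma\ge0$ and the offset $\beta\in[0,1]$ of the grid are known.

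Let $\lfloor\gamma\rfloor$ be the largest integer strictly below $\gamma$. The Hölder class $\mathcal H(\gamma,L)$ consists of the functions on $[0,1]^2$ whose derivatives up to order $\lfloor\gamma\rfloor$ are bounded by $L$, those of order $\lfloor\gamma\rfloor$ being $(\gamma-\lfloor\gamma\rfloor)$-Hölder with constant $L$. Let $\mathcal P_K$ be the set of covariance kernels $\Gamma\in\mathcal H(\gamma,L)$ with
$$\lambda_j\le\bar a\,j^{-\alpha}\quad(j\ge1),\qquad\lambda_j-\lambda_{j+1}\ge a\,j^{-\alpha-1}\quad(j\le2K).$$
Throughout, $\gamma>1/2$, $\alpha>\gamma+1$, and $a>0$ is sufficiently small in terms of $\alpha,\gamma,\bar a,L$. Constants $c,C>0$ may depend on these five parameters, but not on $n,p,K,\sigma,\beta$.

The risk of a convention is
$$R(\mathcal S,\beta)=\inf_{\hat\phi}\ \sup_{\mu,\ \Gamma\in\mathcal P_K}\mathbb P\Big(\max_{k\le K}\|\hat\phi_k-\phi_k^\omega(\Gamma)\|>\tfrac12\Big).$$
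The estimators may be randomized and may use $\omega$, and the probability includes the seed. We set
$$\mathcal R=\inf_{\mathcal S}\sup_\beta R(\mathcal S,\beta),\qquad\mathcal R^{\rm nest}=\inf_{\mathcal S\text{ nested}}\sup_\beta R(\mathcal S,\beta),\qquad\mathcal R_\beta=\inf_{\mathcal S}R(\mathcal S,\beta).$$
In $\mathcal R$ one convention must serve all offsets, while in $\mathcal R_\beta$ it may be tailored to the grid.

For $\epsilon\le1/2$, define $\mathcal V(\epsilon)$ like $\mathcal R$, but with the event $\{\max_k\|\hat\phi_k-\phi_k^\omega\|_\infty>\epsilon\}$. Define $\mathcal U(\epsilon)$ in the same way with the semimetric. Then (4) gives
$$\max\{\mathcal U(\epsilon),\mathcal R\}\le\mathcal V(\epsilon)\le\mathcal U(\epsilon)+\mathcal R .$$
Thus $\mathcal R$ is the cost of replacing the semimetric by the supremum norm.

The rates are expressed through
$$\eta=\frac{\sigma^2K^\alpha}{p},\qquad\nu=1+\eta,\qquad r=\frac{K^{3/2}\,\nu}{\sqrt n},\qquad\rho=\frac{K^{\alpha+1}}{p^\gamma}.$$

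### 3.2 Lower bounds

**Theorem 3 (Sampling error).** *Let $p>4K$. For every convention and every $\beta$,*
$$R(\mathcal S,\beta)\ge c\min(1,r)\qquad\text{and}\qquad R(\mathcal S,\beta)\ge1-\exp\{-c\min(K,r^2)\}.$$
*If $\mathcal S$ is nested, then $R(\mathcal S,\beta)\ge1-\exp\{-c\min(K,\sqrt K\,r)\}$.*

**Theorem 4 (Discretization error).** *For every convention,*
$$\max_{\beta\in\{0,1/2\}}R(\mathcal S,\beta)\ge c\min(1,\rho).$$
*If $\mathcal S$ is nested, $\rho$ can be replaced by $\rho\sqrt{K/\log(2K)}$. If $\mathcal S$ does not use a seed, the left-hand side is at least $1/2$.*

### 3.3 Upper bounds

We use the following condition, which does not involve $n$.

**Assumption 1.** For a constant $C_0$ we have $K^{(\alpha+1)/\gamma}\min(1,\eta)\le C_0K^2$.

It holds for all $p$ and $K$ if $\alpha\le2\gamma-1$ or if $\sigma=0$. For arbitrary $\alpha$ it holds if $K$ is bounded, or if $p\ge\sigma^2K^{\alpha-2+(\alpha+1)/\gamma}$. For $\alpha\le2$ and fixed $\sigma$ it holds whenever $\rho\le1$, and otherwise the bounds on $\mathcal R$ and $\mathcal R^{\rm nest}$ below are trivial. From now on constants may also depend on $C_0$.

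Let $P_H$ be the orthogonal projection onto piecewise polynomials of degree $\lfloor\gamma\rfloor$ on $H$ equal intervals. In (3) we take
$$\Pi=P_{H_0},\qquad H_0=\lceil C_1K^{(\alpha+1)/\gamma}\rceil,$$
with a large constant $C_1$. The resulting conventions do not depend on $n,p,\sigma,\beta$.

The estimator is PCA of smoothed curves. Define $\mathcal I:\mathbb R^p\to L_2[0,1]$ on $[(j-1)/p,j/p)$ by Lagrange interpolation at $\lfloor\gamma\rfloor+1$ consecutive design points which include $x_j$. The weights are bounded and local, so that $\|\mathcal Iy\|^2\le C_2|y|^2/p$.

Set $H=\lceil(K^{\alpha+1}/r)^{1/\gamma}\rceil$. Let $P=P_H$ if $H<p$, and otherwise let $P$ be the orthogonal projection onto the range of $\mathcal I$. With $\tau=C_2\sigma^2/p$ put
$$X_i=P\mathcal IY_i+\varepsilon_i',\qquad\varepsilon_i'\sim\mathcal N(0,\ \tau P-\sigma^2P\mathcal I\mathcal I^*P).$$
The independently simulated $\varepsilon'_i$ make the noise isotropic on the range of $P$. Let $\hat\Sigma$ be the empirical covariance of the $X_i$, with divisor $n-1$. We set $\hat\phi_k=\phi_k^\omega(\hat\Sigma)$, or $\hat\phi_k=0$ if this is undefined.

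**Theorem 5.** *Under Assumption 1,*
$$\mathcal R\le C(r+\rho),\qquad\mathcal R^{\rm nest}\le C\sqrt K\,(r+\rho).$$
*These bounds are attained by $\hat\phi$ under the joint and the hyperplane convention, respectively. Moreover, there is $c_1>0$ such that $\mathcal R_\beta\le Cr$ for every $\beta$ whenever $\rho\le c_1$.*

Since $p\le4K$ implies $\rho\ge4^{-\gamma}$, we may take $c_1<4^{-\gamma}$ and combine the three theorems as follows.

**Corollary 6.** *Under Assumption 1,*
$$\mathcal R\asymp\min(1,r+\rho),\qquad\qquad\mathcal R_\beta\asymp\min(1,r)\quad\text{if }\rho\le c_1,$$
$$c\min\Big\{1,\sqrt K\Big(r+\frac{\rho}{\sqrt{\log(2K)}}\Big)\Big\}\le\mathcal R^{\rm nest}\le C\sqrt K\,(r+\rho).$$
*In particular, for fixed $\sigma>0$, $\mathcal R\to0$ if and only if*
$$K=o\Big(\min\big\{n^{1/3},\ (np^2)^{1/(2\alpha+3)},\ p^{\gamma/(\alpha+1)}\big\}\Big).$$

**Remark 7 (Three thresholds).** Take $\sigma=0$ and a grid so fine that $\sqrt K\rho\to0$. The first $K$ FPCs can then be recovered simultaneously as follows.

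| Target | Recovery is possible |
|---|---|
| signed, best nested convention | if and only if $K=o(n^{1/4})$ |
| signed, best convention | if and only if $K=o(n^{1/3})$ |
| up to sign | if $K^2\log(2K)=o(n)$ |

In the first two cases the risk tends to one if $K/n^{1/4}$, respectively $K/n^{1/3}$, tends to infinity. The last line is of a known type (Jirak and Wahl, 2023), and we verify it for $\mathcal P_K$ at the end of Section 4.3.

**Remark 8 (Role of the seed, and scope).** By Fubini's theorem, for each prior on $(\Gamma,\beta)$ some fixed seed attains the bound $C(r+\rho)$ on average. Conversely, the proofs of the lower bounds for $\mathcal R$ use priors which do not depend on the convention. Hence $\min(1,r+\rho)$ is also the rate for deterministic conventions under the least favorable prior.

We do not determine the rate when Assumption 1 fails. For nested conventions a factor $\sqrt{\log(2K)}$ remains open in the discretization term. We make no claim that (1) is efficient to compute for large $K$.

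## 4 Proofs

### 4.1 Proof of Proposition 1

The second inequality in (2) follows from $\theta_k\le\pi\|f_k-f_k'\|/\|f_k\|$. For the first, assume that all functions have norm one. Join $f_k$ to $f_k'$ by the arc
$$f_k(h)=\cos(h\theta_k)f_k+\sin(h\theta_k)f_k^\perp,\qquad 0\le h\le1,$$
where $f_k^\perp$ is a unit vector orthogonal to $f_k$. For a mark $W=(W_1,\dots,W_K)$ put $F_h(W)=\prod_kW_k(f_k(h))^2$, so that $\mathbb EF_h=1$. Write $I_h=I(f(h))$ and $\Lambda=F_h/F_0$. Under $\mathbb E_0$, let $W,W'$ be independent marks, each with density $F_0$ with respect to the original law.

A point $(t,w)$ of the marked Poisson process attains both minima exactly when no other point $(t',w')$ satisfies
$$t'<t\max\{F_0(w')/F_0(w),\,F_h(w')/F_h(w)\}.$$
As in the Poisson matching lemma of Li and Anantharam (2021), the Mecke formula and integration over $t$ give
$$Q(I_0=I_h)=\mathbb E_0\,\frac{\Lambda(W)}{\mathbb E_0[\max\{\Lambda(W),\Lambda(W')\}\mid W]}.$$
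The denominator is at least $\mathbb E_0\Lambda=1$, and it exceeds the numerator by $\mathbb E_0[(\Lambda(W')-\Lambda(W))_+\mid W]$. Hence
$$Q(I_0\ne I_h)\le\tfrac12\,\mathbb E_0|\Lambda(W)-\Lambda(W')|.$$

Let $g_k=W_k(f_k)$, $z_k=W_k(f_k^\perp)$ and $\Xi=2\sum_k\theta_kz_k/g_k$. Taylor expansion of $F_h$ gives $\mathbb E_0|\Lambda-1-h\Xi|=O(h^2)$. Under $\mathbb E_0$ the $z_k$ are still independent standard normal variables, independent of the $g_k$, and $\mathbb E_0g_k^{-2}=1$. Conditioning on the $g_k$ of both marks and using Jensen's inequality, we obtain with $|\theta|^2=\sum_k\theta_k^2$
$$Q(I_0\ne I_h)\le\frac h2\sqrt{\frac2\pi}\,\sqrt8\,|\theta|+O(h^2)=\frac{2h|\theta|}{\sqrt\pi}+O(h^2).$$

The mark of the point $I_0$ has density $F_0$. It assigns different signs to $f_k$ and $f_k(h)$ with probability at most
$$\mathbb E\big[g_k^2\,1\{g_kW_k(f_k(h))\le0\}\big]\le\mathbb E\big(g_k-W_k(f_k(h))\big)^2\le h^2\theta_k^2.$$
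Thus $Q(S(f)\ne S(f(h)))\le2h|\theta|/\sqrt\pi+O(h^2)$. By rotation invariance the same bound holds on each subinterval of $[0,1]$ of length $h$. Summing over $1/h$ such intervals and letting $h\to0$ proves (2). ∎

### 4.2 Proofs of Theorems 3 and 4

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ carry the uniform probability measure. A *labelling* is a measurable map $s:\mathbb T^m\to\{\pm1\}^m$ such that adding $\pi$ to $t_l$ changes exactly the $l$-th entry of $s(t)$. It is *nested* if $s_l$ depends only on $t_1,\dots,t_l$.

Let $t$ be uniform on $\mathbb T^m$. Independently, let $\xi$ have independent entries with $\mathbb P(\xi_l=1)=\mathbb P(\xi_l=-1)=1/8$ and $\mathbb P(\xi_l=0)=3/4$. Set
$$q_N(s)=\mathbb P\big(s(t+\pi\xi/N)\ne s(t)\big),\qquad N\in\mathbb N.$$
Part (i) of the next lemma corresponds to the bound for the repeated odd-cycle game (see Feige, Kindler and O'Donnell, 2007). The tensorization in its proof follows the approach of Dinur and Steurer (2014).

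**Lemma 9.**

(i) *Every labelling satisfies $1-q_N(s)\le(1-\frac1{4N^2})^m$. If $N$ is a power of two, then also $q_N(s)\ge\frac1{10}\min(1,\sqrt m/N)$.*

(ii) *Every nested labelling satisfies $1-q_N(s)\le(1-\frac1{4N})^m$.*

*Proof.* (i) Choose $u\in(0,1)$ with $u(1-u)=1/8$. For $f\ge0$ on $\mathbb T$ put
$$\mathcal Mf=(1-u)f+uf(\cdot+\pi/N),\qquad\mathcal Df=f+f(\cdot+\pi).$$
Let $y=\|f-f(\cdot+\pi)\|$, with norms now in $L_2(\mathbb T)$. Then $y\le N\|f-f(\cdot+\pi/N)\|$, and $y\le\|\mathcal Df\|$ since $f\ge0$. Therefore
$$\|\mathcal Mf\|^2=\|f\|^2-\tfrac18\|f-f(\cdot+\pi/N)\|^2\le\frac{\|\mathcal Df\|^2+y^2}4-\frac{y^2}{8N^2}\le\frac12\Big(1-\frac1{4N^2}\Big)\|\mathcal Df\|^2.$$

Operators acting on different coordinates commute and preserve positivity, so we can apply this inequality to one coordinate after the other. For $f=1\{s=z\}$ with $z\in\{\pm1\}^m$ we have $\mathcal D_1\cdots\mathcal D_mf=1$. Hence
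$$\mathbb P\big(s(t)=s(t+\pi\xi/N)=z\big)=\|\mathcal M_1\cdots\mathcal M_mf\|^2\le2^{-m}\Big(1-\frac1{4N^2}\Big)^m.$$
Summing over $z$ gives the first claim.

In particular, $q_N(s)\ge1-e^{-1/4}>1/5$ if $N\le\sqrt m$. If $N>\sqrt m$ is a power of two, choose a power of two $N'\in(\sqrt m/2,\sqrt m]$. Dividing the step $\pi\xi/N'$ into $N/N'$ equal steps gives $1/5<q_{N'}(s)\le(N/N')q_N(s)$. This proves the second claim.

(ii) Condition on $(t_i,\xi_i)_{i<l}$. The two $l$-th labels are then $f(t_l)$ and $g(t_l+\pi\xi_l/N)$, where $g(\cdot+\pi)=-g$. This antiperiodicity forces $\mathbb P(g(t_l)\ne g(t_l\pm\pi/N))\ge1/N$. By the triangle inequality, the conditional probability that the labels differ is at least
$$\frac18\sum_\pm\Big[\mathbb P\big(f(t_l)\ne g(t_l)\big)+\mathbb P\big(f(t_l)\ne g(t_l\pm\pi/N)\big)\Big]\ge\frac1{4N}.$$
The earlier labels are determined by the conditioning variables, so the claim follows by induction. ∎

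**The hypotheses.** We take $\mu=0$. For $j\le2K$ let $e_j(x)=\sqrt2\cos(2\pi jx)$ and $\ell_j=a_0j^{-\alpha}$. Put $m=\lceil K/4\rceil$ and $k_l=K-2(m-l)$ for $l\le m$, so that $K/2<k_l\le K$.

For $t\in\mathbb T^m$, obtain $\Gamma_t$ from $\sum_{j\le2K}\ell_je_j\otimes e_j$ by rotating each pair $(e_{k_l},e_{k_l+1})$ through the angle $t_l$. Its $k_l$-th eigenfunction is
$$f_l(t_l)=\cos t_l\;e_{k_l}+\sin t_l\;e_{k_l+1}.$$
The Hölder norm of $\Gamma_t$ is at most $Ca_0\sum_jj^{\gamma-\alpha}$. Fix $a_0\le\bar a/2$ so that this is at most $L/2$. If $a\le2^{-\alpha-2}a_0$, then $\Gamma_t$ satisfies all conditions defining $\mathcal P_K$ with a factor two to spare.

Given a convention, define $s^\omega$ by
$$\phi_{k_l}^\omega(\Gamma_t)=s_l^\omega(t)\,f_l(t_l).$$
Adding $\pi$ to $t_l$ leaves $\Gamma_t$ unchanged and changes the sign of $f_l$. Hence $s^\omega$ is a labelling, and it is nested if the convention is.

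**Proof of Theorem 3.** Since $p>4K$, the vectors $(e_j(x_i))_{i\le p}/\sqrt p$, $j\le2K$, are orthonormal. The coefficients of the data with respect to these vectors are sufficient. They split into $m$ independent blocks and a remainder whose law is free of $t$.

After scaling, block $l$ consists of $n$ centered bivariate normal vectors. Their covariance matrix has eigenvalues $\kappa=\ell_{k_l}+\sigma^2/p$ and $\kappa'=\ell_{k_l+1}+\sigma^2/p$, with axes rotated by $t_l$. Call the law of this block $P_{l,t_l}$. Then
$$\mathrm{KL}(P_{l,t_l+h},P_{l,t_l})=\frac n2\,\frac{(\kappa-\kappa')^2}{\kappa\kappa'}\sin^2h\le\frac{Cnh^2}{K^2\nu^2}=\frac{CKh^2}{r^2}.$$
Let $N$ be the smallest power of two with $N\ge\max(2,C'\sqrt K/r)$. For large $C'$, Pinsker's inequality bounds the total variation distance of $P_{l,t_l}$ and $P_{l,t_l+\pi/N}$ by $1/2$. Consequently there are probability measures, depending on $t_l$, with
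$$P_{l,t_l+\pi z/N}=\tfrac12P_l^*+\tfrac12P_{l,z}^{**},\qquad z\in\{0,1\}.$$
Here $P_l^*$ is the normalized minimum of the two laws.

Draw $t\in\mathbb T^m$ and $z\in\{0,1\}^m$ independently and uniformly, and let the parameter be $\vartheta=t+\pi z/N$. Generate block $l$ from $P_l^*$ or $P_{l,z_l}^{**}$ according to a fair coin, and call $l$ *erased* in the first case. Obtain $z'$ by redrawing the erased entries of $z$, and put $\vartheta'=t+\pi z'/N$. Then $(\vartheta,\vartheta')$ has the law of $(t,t+\pi\xi/N)$.

Condition on $\omega$, $t$, the coins, the non-erased $z_l$, the data and the randomization of the estimator. Then $\hat\phi$ is fixed, while $\vartheta$ and $\vartheta'$ are independent and identically distributed. If $s_l^\omega(\vartheta)\ne s_l^\omega(\vartheta')$, the two signed $k_l$-th FPCs are at distance at least $2\cos(\pi/2N)>1$. The estimator cannot then succeed for both parameters. By Jensen's inequality,
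$$\mathbb P(\text{success for }\vartheta)^2\le\mathbb P(\text{success for }\vartheta\text{ and }\vartheta')\le1-\mathbb E\,q_N(s^\omega).$$
It follows that
$$R(\mathcal S,\beta)\ge1-\big(1-\mathbb E\,q_N(s^\omega)\big)^{1/2}\ge\tfrac12\mathbb E\,q_N(s^\omega).$$
Since $m\ge K/4$ and $1/N\ge c\min(1,r/\sqrt K)$, all three assertions follow from Lemma 9. ∎

**Proof of Theorem 4.** We join two hypotheses by a chain of kernels in which any two neighbours coincide on one of the two grids.

*Step 1: The chain.* Write
$$\Gamma_t(x,y)=\Gamma^\circ(x,y)+\sum_{l\le m}b_{l,t_l}(x)^\top b_{l,t_l}(y).$$
Here $\Gamma^\circ$ collects the unrotated terms, and
$$b_{l,u}=O_u\operatorname{diag}\big(\ell_{k_l}^{1/2},\ell_{k_l+1}^{1/2}\big)\,O_u^\top\,(e_{k_l},e_{k_l+1})^\top,$$
with $O_u$ the rotation through $u$. The two diagonal entries differ by $O(K^{-\alpha/2-1})$. With dots denoting derivatives in $u$, this gives
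$$|b_{l,u}|\le CK^{-\alpha/2},\qquad|\dot b_{l,u}|+|\ddot b_{l,u}|\le CK^{-\alpha/2-1}.\tag{6}$$

Fix $t$, a non-zero $\xi\in\{0,\pm1\}^m$, and $v>0$ with $v\sum_l|\xi_l|\le\pi$. Set
$$F(x,y)=\sum_l\xi_l\,\dot b_{l,t_l}(x)^\top b_{l,t_l}(y),\qquad B=1+K^{\alpha+1}\|F\|_\infty.$$
For a small constant $c_2$, let $N$ be the least positive integer with $h=v/N\le c_2\min(1,\rho)/B$.

Put $G_{2i}=\Gamma_{t+ih\xi}$ for $0\le i\le N$. For $i<N$ define $G_{2i+1}$ by the formula for $\Gamma_t$, with $b_{l,t_l}$ replaced by
$$(1-\chi)\,b_{l,t_l+ih\xi_l}+\chi\,b_{l,t_l+(i+1)h\xi_l},\qquad\chi(x)=\sin^2(\pi px).$$
This is a covariance kernel of rank at most $2K$. It agrees with $G_{2i}$ on the grid with $\beta=0$, and with $G_{2i+2}$ on the grid with $\beta=1/2$.

*Step 2: The chain lies in $\mathcal P_K$.* Let $E=G_{2i+1}-G_{2i}$. Expanding around $t$ and using (6),
$$\|E\|_\infty\le2h\|F\|_\infty+ChvK^{-\alpha-1}\sum_l|\xi_l|\le ChBK^{-\alpha-1}\le Cc_2\min(K^{-\alpha-1},p^{-\gamma}).$$
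The kernel $E$ is a trigonometric polynomial of degree at most $p+K+1$ in each variable. By Bernstein's inequality its Hölder norm is at most $C(p+K)^\gamma\|E\|_\infty\le Cc_2$. Together with Weyl's inequality, this shows that $G_{2i+1}\in\mathcal P_K$ for small $c_2$.

*Step 3: Some link changes a sign.* By Lemma 2, we can choose the $k_l$-th eigenfunction of $G_{2i+1}$ within distance $Cc_2<1$ of both $f_l(t_l+ih\xi_l)$ and $f_l(t_l+(i+1)h\xi_l)$. Relative to these eigenfunctions, the convention assigns a sign vector to each $G_i$. The first is $s^\omega(t)$ and the last is $s^\omega(t+v\xi)$.

Let $Q_0=Q(s^\omega(t)\ne s^\omega(t+v\xi))$. For some $i$, the sign vectors of $G_i$ and $G_{i+1}$ differ with probability at least $Q_0/(2N)$. On that event a pair of signed FPCs is at distance greater than $1$. For one of the two grids, the joint law of seed and data is the same under $G_i$ and $G_{i+1}$. The two failure probabilities therefore add up to at least $Q_0/(2N)$, and
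$$\max_{\beta\in\{0,1/2\}}R(\mathcal S,\beta)\ge\frac{Q_0}{4N}\ge c\,Q_0\min\Big\{1,\frac{\min(1,\rho)}{Bv}\Big\}.\tag{7}$$

*Step 4: Choice of the end points.* For a general convention take $\xi=(0,\dots,0,1)$ and $v=\pi$. Then $Q_0=1$ and $B\le C$, and (7) gives the first assertion. Without a seed, one link changes a sign with probability one, which gives the bound $1/2$.

For a nested convention take $v=\pi/m$, and draw $(t,\xi)$ as in Lemma 9. By part (ii) of that lemma, $\mathbb EQ_0\ge1-e^{-1/4}>1/5$. The function $F$ is a trigonometric polynomial of degree at most $K+1$, so $\|F\|_\infty$ is at most twice its maximal modulus on a grid of $CK^2$ points. Given $t$, its summands are independent, centered and of size $O(K^{-\alpha-1})$. By Hoeffding's inequality, $B\le C\sqrt{K\log(2K)}$ with probability at least $9/10$. Some $(t,\xi)$ thus satisfies this bound together with $Q_0\ge1/10$, and (7) gives the second assertion. ∎

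### 4.3 Proof of Theorem 5

We need to control the error of an empirical eigenvector after projection by $\Pi$. The weighted norm in the following lemma is that of Wahl (2019). Conditioning on a minor of the sample covariance matrix is familiar from spiked models (Paul, 2007).

**Lemma 10.** *Let $\hat\Sigma=n^{-1}\sum_{i\le n}X_i\otimes X_i$ for independent $X_i\sim\mathcal N(0,\Sigma)$ in a finite-dimensional space $V\subset L_2[0,1]$. Let $\kappa_1\ge\kappa_2\ge\dots$ be the eigenvalues of $\Sigma$ on $V$, with orthonormal eigenvectors $\psi_j$. Let $k<J\le\dim V$, and suppose that $\kappa_k$ is simple with spectral gap $g$. Put*
$$d_j=\max(|\kappa_j-\kappa_k|,g),\qquad D=\sum_jd_j\,\psi_j\otimes\psi_j,\qquad\Delta=\|D^{-1/2}(\hat\Sigma-\Sigma)D^{-1/2}\|_{\rm op}.$$
*If $\Delta\le1/4$, the $k$-th eigenvalue of $\hat\Sigma$ is positive and simple. It then has an eigenvector $\psi_k+w$ with $w\perp\psi_k$ and $\|w\|\le2\Delta$. For each orthogonal projection $\Pi$ of rank $M$ in $L_2[0,1]$,*
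$$\mathbb E\big[\|\Pi w\|^2\,1\{\Delta\le\tfrac14\}\big]\le\frac{4\kappa_k}n\Big(\sum_{j\le J,\,j\ne k}\frac{\kappa_j+d_j}{d_j^2}+\frac{J\kappa_k+\sum_{J<j\le J+M}\kappa_j}{d_J^2}\Big).\tag{8}$$

**Proof of Theorem 5.** We may assume that $r,\rho\le c_1$ for a small constant $c_1$. Otherwise the assertions are trivial or void.

*Step 1: Approximation.* Let $\Gamma_p$ be the covariance kernel of $\mathcal I(Z_1(x_j))_{j\le p}$, and let $G=P\Gamma_pP$. Both $\mathcal I$ and $P_H$ are local, are uniformly bounded in the supremum norm, and reproduce polynomials of degree $\lfloor\gamma\rfloor$. Taylor's formula gives $\|\Gamma_p-\Gamma\|_\infty\le Cp^{-\gamma}$ and $\|P_H\Gamma P_H-\Gamma\|_\infty\le CH^{-\gamma}$. Since $G=\Gamma_p$ for $H\ge p$, in either case
$$\|\Gamma_p-\Gamma\|_\infty\le C\rho K^{-\alpha-1},\qquad\|G-\Gamma_p\|_\infty\le CrK^{-\alpha-1}.\tag{9}$$

By Weyl's inequality and Lemma 2, suitably signed eigenfunctions $\phi_k,\bar\phi_k,\psi_k$ of $\Gamma,\Gamma_p,G$ satisfy
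$$\sum_{k\le K}\|\phi_k-\bar\phi_k\|^2\le C\rho^2,\qquad\sum_{k\le K}\|\bar\phi_k-\psi_k\|^2\le Cr^2.\tag{10}$$
For large $C_1$ the eigenvalue equation gives
$$\|\phi_k-\Pi\phi_k\|\le\lambda_k^{-1}\|\Gamma-\Pi\Gamma\Pi\|\le CK^{\alpha+1}H_0^{-\gamma}\le\tfrac14.$$
For small $c_1$ it follows that $\Pi\phi_k$, $\Pi\bar\phi_k$ and $\Pi\psi_k$ have norm at least $1/2$, and that $\|\phi_k-\psi_k\|\le1/4$.

*Step 2: The spectrum.* For $j\le2K$, (9) and Weyl's inequality give
$$\lambda_j(G)\le Cj^{-\alpha},\qquad\lambda_j(G)-\lambda_{j+1}(G)\ge\tfrac a2j^{-\alpha-1}.$$
The traces of $G$ and $\Gamma$ differ by at most $\|G-\Gamma\|_\infty$. Hence
$$\sum_{j>2K}\lambda_j(G)\le\sum_{j>2K}\lambda_j+(2K+1)\|G-\Gamma\|_\infty\le CK^{1-\alpha}.$$

The $X_i$ lie in the range $V$ of $P$, where $2K\le\dim V\le CH$. Their covariance $\Sigma=G+\tau P$ has eigenvectors $\psi_j$ and eigenvalues $\kappa_j=\lambda_j(G)+\tau$. In particular, $\kappa_j\le C\nu j^{-\alpha}$ for $j\le2K$.

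Fix $k\le K$ and use the notation of Lemma 10. Summing the gaps shows that $d_j\ge cj^{-\alpha}$ for $j\le k/2$, and that $d_j\ge ck^{-\alpha-1}\max(1,|j-k|)$ for $k/2<j\le2k$. Therefore, for every $M$,
$$\frac{\kappa_j+\kappa_k}{d_j}\le\frac{C\nu k}{\max(1,|j-k|)}\quad(j\le2k),\qquad d_{2k}\ge ck^{-\alpha},\qquad\sum_{2k<j\le2k+M}\kappa_j\le Ck^{1-\alpha}+M\tau.\tag{11}$$
Since $\eta\le\nu\min(1,\eta)$, Assumption 1 yields
$$H_0\,\eta\le CK^2\nu,\qquad H\eta\le CK^2\nu\,r^{-1/\gamma}.\tag{12}$$

*Step 3: The stochastic error.* The matrix $\hat\Sigma$ has the law in Lemma 10 with $n-1$ in place of $n$. Write $\Delta_k,w_k$ for the quantities there.

We use the following inequality of Koltchinskii and Lounici (2017). The sample covariance of $n$ centered Gaussian vectors with covariance $\Theta$ satisfies, for $x\ge1$ and with probability at least $1-e^{-x}$,
$$\|\hat\Theta-\Theta\|_{\rm op}\le C\Big(\sqrt{\frac{\|\Theta\|_{\rm op}\operatorname{tr}\Theta}n}+\frac{\operatorname{tr}\Theta}n+\|\Theta\|_{\rm op}\Big(\sqrt{\frac xn}+\frac xn\Big)\Big).\tag{13}$$
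For $\Theta=D^{-1/2}\Sigma D^{-1/2}$, the bounds (11) give
$$\|\Theta\|_{\rm op}\le CK\nu,\qquad\operatorname{tr}\Theta\le C\big(K\nu\log(2K)+H\eta\big).\tag{14}$$
By (12), the first two terms in (13) are $O(r^{1-1/(2\gamma)})$, which is small since $\gamma>1/2$. Take $x=cn/(K\nu)^2=cK/r^2$ with a small $c$. For small $c_1$, the event $\mathcal B=\{\max_{k\le K}\Delta_k\le1/8\}$ then satisfies
$$\mathbb P(\mathcal B^c)\le Ke^{-cK/r^2}\le Cr^2.$$

Next apply (8) with $J=2k$ and $M=\operatorname{rank}\Pi\le CH_0$. Using (11), (12) and $d_j\le\kappa_j+\kappa_k$, we obtain
$$\sum_{k\le K}\mathbb E\big[\|\Pi w_k\|^2\,1_{\mathcal B}\big]\le\frac Cn\sum_{k\le K}\big(k^2\nu^2+\nu H_0\eta\big)\le Cr^2.\tag{15}$$

*Step 4: The signs.* Consider the four sign vectors
$$S(\Pi\phi),\qquad S(\Pi\bar\phi),\qquad S(\Pi\psi),\qquad S(\Pi(\psi+w)),$$
where $\Pi$ acts componentwise. By (2) and (10), the first two differ with probability at most $C\rho$, and the second and third with probability at most $Cr$. The seed is independent of the data. So by (2) and (15), the probability that $\mathcal B$ occurs and the last two differ is at most $Cr$. Note that the bound (2) is trivial if some $\Pi(\psi_k+w_k)$ vanishes.

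If $\mathcal B$ occurs and all four vectors agree, then for all $k\le K$
$$\|\hat\phi_k-\phi_k^\omega(\Gamma)\|\le\|w_k\|+\|\psi_k-\phi_k\|\le\tfrac12.$$
This proves the bound on $\mathcal R$. For the hyperplane convention, each use of (2) costs an additional factor $\sqrt K$.

For a given grid, define a convention on $\mathcal P_K$ by
$$\phi_k^\omega(\Gamma)=S_k(\Pi\bar\phi)\,\phi_k,\qquad\text{where }\langle\phi_k,\bar\phi_k\rangle>0,$$
and extend it arbitrarily to $\mathcal C_K$. Keep the estimator computed from the joint convention. Now only the last three sign vectors have to agree, so that $\mathcal R_\beta\le Cr$. ∎

For the last line of the table in Remark 7, let $\sigma=0$ and let $P$ project onto the range of $\mathcal I$. Then $G=\Gamma_p$, and (14) holds with $\nu=1$ and $\eta=0$ as soon as $\rho$ is small. If $K^2\log(2K)=o(n)$, then (13) and a union bound give $\max_k\Delta_k\to0$ in probability. The claim follows from $\|w_k\|\le2\Delta_k$ and (10).

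## Appendix: Further proofs of technical results

**Proof of Lemma 2.** Let $E=G'-G$. By Weyl's inequality, $G'\in\mathcal C_K$, and $\lambda_k(G')$ is at distance at least $3\delta/4$ from every eigenvalue of $G$ other than $\lambda_k(G)$. For an orthonormal eigenbasis $(\phi_j)$ of $G$, including its null space,
$$(\lambda_k(G')-\lambda_j(G))\langle\phi_k',\phi_j\rangle=\langle E\phi_k',\phi_j\rangle.$$
Consequently,
$$\|\phi_k-\phi_k'\|^2\le2\big(1-\langle\phi_k,\phi_k'\rangle^2\big)\le\frac{32}{9\delta^2}\|E\phi_k'\|^2.$$
The claim follows from $\sum_k\|E\phi_k'\|^2\le\|E\|^2$. ∎

**Proof of Lemma 10.** *Eigenvalues.* Work in the basis $(\psi_j)$. If $\Delta\le1/4$, then $\Sigma-D/4\preceq\hat\Sigma\preceq\Sigma+D/4$. The maps $x\mapsto x\pm\frac14\max(|x-\kappa_k|,g)$ are increasing. Hence the ordered eigenvalues of $\hat\Sigma$ satisfy $|\hat\kappa_j-\kappa_j|\le d_j/4$. In particular, $|\hat\kappa_k-\kappa_k|\le g/4$, and $\hat\kappa_k$ is positive and simple.

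Let $A$ be $\hat\Sigma$ with row and column $k$ deleted, and let $z$ be the $k$-th column without its diagonal entry. Define $\Sigma_-$ and $D_-$ by the same deletion. The event
$$\mathcal A=\big\{\|D_-^{-1/2}(A-\Sigma_-)D_-^{-1/2}\|_{\rm op}\le\tfrac14\big\}$$
contains $\{\Delta\le1/4\}$. On $\mathcal A$, the same argument shows that the ordered eigenvalues $(\kappa_j')_{j\ne k}$ of $A$ satisfy
$$|\kappa_j'-\kappa_j|\le d_j/4,\qquad|\kappa_j'-\kappa_k|\ge3d_j/4.\tag{16}$$

*The eigenvector.* By (16), $U=(A-\kappa_k)^{-1}$ has norm at most $4/(3g)$. On $\{\Delta\le1/4\}$ the eigenvalue equation gives
$$w=-(A-\hat\kappa_k)^{-1}z=-\sum_{i\ge0}(\hat\kappa_k-\kappa_k)^i\,U^{i+1}z.\tag{17}$$
The matrix $D_-^{-1/2}(A-\kappa_k)D_-^{-1/2}$ is within $1/4$ of a diagonal matrix of signs, and $\|D_-^{-1/2}z\|\le\Delta\sqrt g$. Hence $\|Uz\|\le4\Delta/3$, and (17) yields $\|w\|\le2\Delta$.

*The projected error.* Let $V'$ be the image of the range of $\Pi$ under the orthogonal projection onto $\operatorname{span}\{\psi_j:j>J\}$. Let $\Pi'$ be the orthogonal projection onto $\operatorname{span}\{\psi_j:j\le J,\ j\ne k\}\oplus V'$. Then $\dim V'\le M$ and $\|\Pi w\|\le\|\Pi'w\|$.

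Condition on all coordinates of the $X_i$ except the $k$-th. This fixes $A$ and $\mathcal A$, and $z\sim\mathcal N(0,\kappa_kA/n)$. On $\mathcal A$ we have $(g/4)^{2i}U^{2i+2}A\preceq9^{-i}U^2A$. Minkowski's inequality in (17) therefore gives
$$\mathbb E\big[\|\Pi w\|^2\,1\{\Delta\le\tfrac14\}\big]\le\frac{9\kappa_k}{4n}\,\mathbb E\big[\operatorname{tr}(\Pi'U^2A)\,1_{\mathcal A}\big].$$

Let $A_>$ be the part of the spectral decomposition of $A$ which belongs to the $\kappa_j'$ with $j>J$. By (16),
$$\operatorname{tr}(\Pi'U^2A)\le\frac{16}9\Big(\sum_{j\le J,\,j\ne k}\frac{\kappa_j+d_j}{d_j^2}+\frac{\operatorname{tr}(\Pi'A_>)}{d_J^2}\Big).$$
Use $A_>\preceq\kappa_k\,\mathrm{id}$ on the first summand of the range of $\Pi'$, and $A_>\preceq A$ on $V'$. Since $\mathbb EA=\Sigma_-$, this gives
$$\mathbb E\big[\operatorname{tr}(\Pi'A_>)\,1_{\mathcal A}\big]\le J\kappa_k+\sum_{J<j\le J+M}\kappa_j,$$
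and (8) follows. ∎
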